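# Should long trips pay more per mile? Toll shape and trip sorting on high-occupancy-toll lanes in a bathtub corridor

Claude

*Autonomous unpublished manuscript*

## Abstract

A toll on high-occupancy-toll (HOT) lanes determines how many solo drivers use them, and also how long their trips are. Martínez and Jin modeled a freeway corridor as two bathtubs and charged every trip the same price per mile, which suppresses the second effect. We ask how the toll should depend on trip distance in that model.

First, we consider exponential trip distances independent of the value of time, a triangular fundamental diagram, and time-dependent demand. With the HOT lanes held at critical density during congestion, a per-mile toll gives exactly the vehicle delay of an unmanaged corridor, and a rate that increases with distance gives no more. A flat fee, a cap or a minimum charge gives at least the unmanaged delay throughout the first congested period, under any controller that keeps the HOT lanes no slower than the other lanes.

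Second, we consider constant excess demand, the approximate triangular fundamental diagram, and a general joint distribution of trip distances and continuously distributed values of time. We find a toll that minimizes the long-run growth of the time cost per hour among all time-dependent lane assignments with bounded HOT density. Its per-mile rate has an explicit form and increases strictly with trip distance. No per-mile toll is within a distribution-free factor of this optimum.

## 1 Introduction

High-occupancy-toll (HOT) lanes carry high-occupancy vehicles (HOVs) for free and sell their spare capacity to single-occupancy vehicles (SOVs). The operator chooses the *level* of the toll, usually by feedback, so that the lanes are full but not congested. The operator also chooses its *shape*: a fee per use, a price per mile, or a price per mile with a minimum or a maximum charge. Different shapes can fill the HOT lanes equally well while leaving very different trips in the general-purpose (GP) lanes.

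Martínez and Jin (2023) extended the single-bottleneck analysis of Jin et al. (2020) to a corridor with many origins and destinations. They represented each lane type by a bathtub (Vickrey, 2020) and designed a feedback law for the level of a per-mile toll. That shape makes lane choice independent of trip distance, which keeps the model tractable. They did not ask whether it is a good shape. This paper asks that question under their basic assumptions:

- **B1.** The HOT and GP lanes are separate bathtubs with the same per-lane fundamental diagram, and demand is exogenous.
- **B2.** An SOV selects a lane type once, on entry, from the current toll and the current speeds.

Several earlier studies relate tolls to trip lengths. For a downtown zone, Daganzo and Lehe (2015) proposed a time-varying, usage-based toll that prioritizes short trips. Lehe (2017) showed in a static model that an access toll shifts traffic toward long trips. Fosgerau (2015) studied how trips of different lengths sort over time in one bathtub. These studies concern whether or when to travel in a single reservoir. Lawphongpanich and Yin (2012) studied nonlinear distance tolls in static networks. Dahlgren (2002) and Hall (2018) evaluated priced lanes at a bottleneck, where trip distance plays no role.

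The idea of giving short jobs the faster service comes from queueing theory. It appears in size-based dispatching (Harchol-Balter et al., 1999) and in the priority prices of Mendelson and Whang (1990), which are quadratic in service time. Recently, Xie et al. (2025) proved that short jobs should join short queues in a stable fluid system of first-come-first-served servers. They also showed for two servers that all work-conserving size-blind rules perform equally, a counterpart of Theorem 4.2(c) below. A bathtub differs from these systems because all its trips advance together, later arrivals delay earlier ones, and its output can fall as it fills. When its flow is constant, it is a fluid processor-sharing queue. The growth rate of that queue under a *given* overload is known (Jean-Marie and Robert, 1994; Puha et al., 2006). Here the input is controlled, and we optimize over time-dependent controls.

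We use the two fundamental diagrams considered by Martínez and Jin, and obtain one main result for each.

1. **Comparison with no management (Theorem 4.2).** Assume the triangular diagram and exponential trip distances independent of the value of time (VOT). If the HOT lanes are held at critical density, the slope of the per-mile rate in trip distance decides whether they raise or lower vehicle delay. In particular, a flat fee can meet the usual operational objective perfectly and still cause strictly more delay than opening all lanes to everyone.

2. **The optimal shape (Theorem 5.5).** Assume the approximate triangular diagram, constant excess demand, and continuously distributed VOTs that may depend on distance. The long-run growth of the time cost per hour is minimized by the per-mile rate
$$
u^*(t,x)=\omega(t)\left(\beta\,\frac{\theta x}{1-e^{-\theta x}}-\kappa\right),\qquad \theta>0,\quad 0<\kappa<\beta .
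$$
Here $x$ is the trip distance and $\omega(t)$ is the time saved per mile in the HOT lanes. The total toll is approximately linear in distance for short trips and quadratic for long ones.

The main variables are listed in Table 1. Section 2 presents the traffic model, and Section 3 the toll shapes and lane choice models. Section 4 compares HOT lanes with an unmanaged corridor. Section 5 derives the optimal toll under constant demand. Section 6 gives a numerical example, and Section 7 concludes. The longer proofs of lemmas are in the Appendix.

**Table 1.** List of variables. Index $i=1$ denotes the HOT lanes and $i=2$ the GP lanes.

| Variable | Definition |
|---|---|
| $\tilde e_1,\ \tilde e_2,\ e$ | Trip initiation rates of HOVs, of SOVs, and their sum |
| $x,\ \pi$ | Trip distance and VOT |
| $L_i,\ L$ | Lane miles of lane type $i$, and their sum |
| $\delta_i,\ N$ | Active trips in lane type $i$, and their sum |
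| $W_i,\ W$ | Remaining vehicle-miles in lane type $i$, and their sum |
| $\rho_i,\ v_i$ | Per-lane density and speed |
| $u(t,x)$ | Toll per mile for a trip of distance $x$ |
| $\omega(t)$ | Time saved per mile, $1/v_2-1/v_1$ |
| $p(t,x)$ | Share of SOVs of distance $x$ that pay |
| $h_t(x,\pi)$ | Share of SOVs of type $(x,\pi)$ that use the GP lanes |

## 2 The bathtub model with sorted trips

The density in lane type $i$ is $\rho_i=\delta_i/L_i$. The speed is $v_i=Q(\rho_i)/\rho_i$, where
$$
Q(\rho)=\min\{u_f\rho,\ \max\{w(\rho_j-\rho),\,c\}\}. \tag{1}
$$
Here $u_f$ is the free-flow speed, $w$ the wave speed and $\rho_j$ the jam density. The critical density is $\rho_c=w\rho_j/(u_f+w)$, and the per-lane capacity is $C_0=u_f\rho_c$. The case $c=0$ is the triangular diagram. The case $0<c\le C_0$ is the approximate triangular fundamental diagram (ATFD), in which gridlock cannot occur.

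When lane choice depends on distance, the trips in each bathtub need not be exponentially distributed. We therefore use the generalized bathtub model of Jin (2020). Let
$$
y_i(s,t)=\int_s^t v_i(\tau)\,d\tau .
$$
A trip of distance $x$ that enters lane type $i$ at time $s$ is active at $t\ge s$ if $x>y_i(s,t)$. Its remaining distance is then $x-y_i(s,t)$. Counting the active trips gives $\delta_i(t)$, and adding their remaining distances gives $W_i(t)$. Since $\delta_iv_i=L_iQ(\rho_i)$,
$$
\dot W_i=(\text{vehicle-miles entering lane type } i \text{ per hour})-L_iQ(\rho_i). \tag{2}
$$
Vehicle delay accumulates at the rate
$$
d=\sum_i\delta_i\Big(1-\frac{v_i}{u_f}\Big)=N-\frac{1}{u_f}\sum_iL_iQ(\rho_i). \tag{3}
$$

For $c>0$, given lane choices determine a unique solution for all time. Indeed, $1/v_i$ is then a Lipschitz function of $\delta_i$. Hence time, as a function of $y_i(0,t)$, solves a Volterra equation to which Picard iteration applies.

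## 3 Toll shapes and lane choice models

An SOV that enters the HOT lanes at time $t$ for a trip of distance $x$ pays $x\,u(t,x)$.

**Definition 3.1.** A toll is *degressive* if $u(t,\cdot)$ is nonincreasing for every $t$, and *progressive* if it is nondecreasing for every $t$. It is a *per-mile* toll if it is both.

A flat fee is degressive. So is a per-mile price combined with an entry fee, a minimum charge or a cap. The definition places no restriction on how the toll is updated over time.

We use the two behavioral models of Martínez and Jin. In the user equilibrium (UE) model, an SOV pays if $u(t,x)\le\pi\omega(t)$. If the VOT is independent of distance and has a continuous distribution function $F$, then for $\omega(t)>0$
$$
p(t,x)=1-F\big(u(t,x)/\omega(t)\big).
$$
In the logit model, with common VOT $\pi^*$ and scale $\alpha_*>0$,
$$
p(t,x)=\big(1+e^{\alpha_*[u(t,x)-\pi^*\omega(t)]}\big)^{-1}.
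$$

In both models, $p(t,\cdot)$ is nondecreasing under a degressive toll and nonincreasing under a progressive toll. When the toll and $\omega$ both vanish, UE drivers are indifferent, and we break ties so that this monotonicity is preserved. For a toll of the form $u(t,x)=\omega(t)r(x)$, we use the rule "pay if $\pi\ge r(x)$" also when $\omega(t)=0$.

## 4 Operation of HOT lanes compared with no management

In this section we assume:

- **B3.** The diagram is triangular, and $\tilde e_1(t),\tilde e_2(t)$ are bounded. The distances of HOV trips, of SOV trips, and the initial remaining distances in each lane type all have the density $f(x)=e^{-x/D}/D$. The VOT is independent of distance.

In the *unmanaged corridor*, the same trips spread evenly over all lanes. Its number of active trips follows Vickrey's equation
$$
\dot N_0=e-\frac{P(N_0)}{D},\qquad N_0(0)=N(0),\qquad P(n)=\min\{u_fn,\ w(L\rho_j-n)\}. \tag{4}
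$$
Its remaining vehicle-miles are $DN_0$, its speed is $v_0=P(N_0)/N_0$, and its delay rate is $d_0=N_0-P(N_0)/u_f$. We write $N_c=L\rho_c$. All statements refer to an interval $[0,T]$ on which no bathtub has reached gridlock.

We call the operation *ideal* if, for some $t_b\ge0$,

- both lane types are uncongested on $[0,t_b)$, and
- $\rho_1=\rho_c\le\rho_2$ on $[t_b,T]$.

This is the operational objective of Martínez and Jin, met exactly.

### 4.1 The effect of sorting

Without sorting, $W=DN$. The following lemma gives the exact deviation from this relation.

**Lemma 4.1.** *Assume B3, and let $p(s,\cdot)$ be monotone for every $s$, with Stieltjes measure $p(s,dx)$. Then*
$$
DN(t)-W(t)=\int_0^t\tilde e_2(s)\int_0^\infty e^{-x/D}\Big[\big(x-y_2(s,t)\big)^+-\big(x-y_1(s,t)\big)^+\Big]\,p(s,dx)\,ds. \tag{5}
$$

*Proof.* An active trip of distance $x$ that has covered $y$ miles contributes $D-(x-y)$ to $DN-W$. The function $(D-(x-y))f(x)$ is the derivative of $(x-y)e^{-x/D}$. Thus, for bounded monotone $\eta$, integration by parts gives
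$$
\int_y^\infty\big(D-(x-y)\big)\eta(x)f(x)\,dx=-\int_0^\infty(x-y)^+e^{-x/D}\,\eta(dx).
$$
For trips entering the HOT lanes at time $s$, take $\eta=\tilde e_1+\tilde e_2p$ and $y=y_1(s,t)$. For the GP lanes, take $\eta=\tilde e_2(1-p)$ and $y=y_2(s,t)$. The initial trips have constant $\eta$ and contribute zero. Adding the two terms and integrating over $s$ gives Eq. 5. ∎

If $v_1\ge v_2$, then $y_1\ge y_2$ and the bracket in Eq. 5 is nonnegative. Hence $N\ge W/D$ under a degressive toll, and $N\le W/D$ under a progressive toll.

### 4.2 Comparison of delays

**Theorem 4.2.** *Assume B1–B3 and either lane choice model.*

*(a) Let the toll be degressive, with $v_1\ge v_2$ on $[0,T]$. Suppose that for some $t_a\ge0$, $N_0\le N_c$ on $[0,t_a)$ and $N_0\ge N_c$ on $[t_a,T]$. Then $N\ge N_0$, $d\ge d_0$ and $v_2\le v_0$ on $[0,T]$.*

*(b) Let the toll be progressive and the operation ideal. Then $N\le N_0$ and $d\le d_0$ on $[0,T]$.*

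*(c) Let the toll be per-mile and the operation ideal. Then $N=N_0$ and $d=d_0$ on $[0,T]$.*

*In (a) and (b), suppose also that $p(s,\cdot)$ is strictly monotone and $\tilde e_2(s)>0$ whenever $\omega(s)>0$. Then the inequality between $N(t)$ and $N_0(t)$ is strict if $\omega(s)>0$ for some $s<t$.*

*Proof.* Let $n=W/D$ and $\Pi=\sum_iL_iQ(\rho_i)$. By Eq. 2, $\dot n=e-\Pi/D$. By concavity of $Q$ on $[0,\rho_j]$, we have $\Pi\le P(N)$.

(a) Lemma 4.1 gives $N\ge n$. Up to $t_a$, the unmanaged trips move at $u_f$ and the managed trips move no faster. Therefore $n\ge N_0$ on $[0,t_a]$.

Let $\bar P(m)=P(\max\{m,N_c\})$. This function is Lipschitz, nonincreasing, and at least $P$. Thus $\Pi\le\bar P(N)\le\bar P(n)$, and on $[t_a,T]$
$$
\dot n\ge e-\bar P(n)/D,\qquad \dot N_0=e-\bar P(N_0)/D .
$$
The comparison principle for scalar differential equations gives $N\ge n\ge N_0$.

Since $m-P(m)/u_f$ is nondecreasing in $m$, Eq. 3 gives $d\ge N-P(N)/u_f\ge d_0$. Since $P(m)/m$ is nonincreasing, $v_2\le\Pi/N\le P(N)/N\le v_0$.

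(b) Under ideal operation, $v_1\ge v_2$ and the two densities always lie on a common linear branch of $Q$. Hence $\Pi=P(N)$. Up to $t_b$ we have $y_1=y_2$, so $n=N$ by Lemma 4.1. Then $n$ solves Eq. 4 and equals $N_0$.

After $t_b$ we have $N_c\le N\le n$, and $P$ is decreasing on this range. Therefore $\dot n\le e-P(n)/D$, and comparison gives $N\le n\le N_0$. Finally, $d=N-P(N)/u_f\le d_0$.

(c) Here $n=N$ and $\Pi=P(N)$ at all times, so $N$ solves Eq. 4.

For strictness, note that $\omega$ is continuous, so it is positive on an interval of entry times $s<t$. For those times $y_1(s,t)>y_2(s,t)$, and the bracket in Eq. 5 is positive for all $x>y_2(s,t)$. Thus $N(t)\ne n(t)$, while $n(t)$ lies between $N(t)$ and $N_0(t)$. ∎

The delay inequality is also strict whenever $N\ne N_0$ and the larger of the two exceeds $N_c$. If the unmanaged corridor has a single congested period, then $d_0=0$ outside it. In that case, part (a) also orders the total delay.

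Part (c) is the dynamic form of Lemma 4.1 of Martínez and Jin, which equates the outflows in these two states. Parts (a) and (b) show that the equality depends on the toll shape. Under ideal operation, the HOT lanes serve the same vehicle-miles with every shape. A flat fee spends those miles on a few long trips. The GP lanes are left with more vehicles, and their speed depends on the number of vehicles. In hypercongestion, the extra vehicles also reduce the miles served.

Ideal operation can be attained with any shape, as the next lemma shows for constant demand.

**Lemma 4.3.** *Assume B1–B3, constant demand with $\tilde e_1D<L_1C_0$ and $eD>LC_0$, and $\rho_1(0)=\rho_2(0)=\rho_c$. Assume the UE model, with $F$ continuous and strictly increasing on $[0,\infty)$ and $F(0)=0$. For every positive monotone function $r$, there is a level $a(t)>0$ such that $u(t,x)=a(t)\omega(t)r(x)$ gives $\rho_1=\rho_c<\rho_2$ for all $t>0$ before gridlock.*

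The proof is in the Appendix. With $r(x)=1/x$, the HOT lanes run at capacity and at free-flow speed, yet the delay is strictly greater than without management. With $r(x)=x$, they run in the same state, and the delay is strictly smaller.

## 5 Equilibrium state and optimal toll under constant demand

Vehicle delay ignores the benefit of serving drivers with high VOT, and sorting by distance weakens sorting by VOT. We now account for both effects and drop the exponential assumption.

Let $\Lambda$ be the measure, of total mass $\tilde e_2$, that gives the initiation rate of SOVs by type $(x,\pi)\in(0,\infty)^2$. We write $\langle\phi\rangle=\int\phi\,d\Lambda$ and define
$$
S=\langle x\rangle,\qquad R=S+(\text{HOV vehicle-miles entering per hour})-L_1C_0,\qquad \mu=L_2c .
$$
Thus $R$ is the load left to the GP lanes when the HOT lanes are full, and $\mu$ is what the GP lanes serve at high density. We assume:

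- **B4.** The diagram is an ATFD, demand is constant, and the corridor starts empty. Distances and VOTs of all vehicles have finite second moments. Given its distance, the VOT of an SOV has no atoms. Finally, $L_2C_0<R<S$.

The last condition says that the corridor is overloaded and that HOVs alone do not fill the HOT lanes. Distances may be discrete and may be correlated with VOT.

A *policy* is any measurable family $h_t(x,\pi)\in[0,1]$, whether or not a toll induces it. It is *admissible* if $\rho_1$ remains bounded. For $\phi=1$ or $\phi=\pi$, let
$$
K_\phi(t)=\int_0^t\big\langle\phi\,h_s\,\mathbf 1\{x>y_2(s,t)\}\big\rangle\,ds. \tag{6}
$$
Then $K_1=\delta_2$, and $K_\pi$ is the time cost incurred per hour in the GP lanes.

Under an admissible policy, $v_1$ is bounded away from zero, so the time cost per hour in the HOT lanes is bounded. The growth of the corridor's time cost per hour is therefore
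$$
\Gamma=\limsup_{t\to\infty}K_\pi(t)/t .
$$
This is the quantity we minimize.

### 5.1 Equilibrium state

**Lemma 5.1.** *For every admissible policy there are constants $B,b_1,b_2,t_1>0$ such that*
$$
\int_s^t\big(\langle xh_\sigma\rangle-R\big)\,d\sigma\ge-B\qquad(0\le s\le t), \tag{7}
$$
$$
\delta_2(t)v_2(t)=\mu,\qquad b_1/t\le v_2(t)\le b_2/t\qquad(t\ge t_1). \tag{8}
$$

*Proof.* Let $v_1\ge\underline v>0$. A unit inflow of trips of distance $x$ contributes at most $x^2/(2\underline v)$ to $W_1$. Hence $W_1\le B$ for some $B$. By Eq. 2, $\dot W_1\ge R-\langle xh_t\rangle$, which gives Eq. 7.

Let $\varepsilon=(R-L_2C_0)/2$, and choose $X$ with $\langle x\mathbf 1\{x>X\}\rangle\le\varepsilon$. By time $t$, trips of distance at most $X$ have brought at least $(R-\varepsilon)t-B$ vehicle-miles into the GP lanes. At most $L_2C_0t$ of these have been driven. Therefore
$$
(\varepsilon t-B)/X\le\delta_2(t)\le\tilde e_2t .
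$$
The GP lanes thus eventually stay on the branch $Q=c$, and Eq. 8 follows. ∎

For a time-independent rule $h$ with $\langle xh\rangle>\mu$, define
$$
\Psi_h(\theta)=\Big\langle\frac{1-e^{-\theta x}}{\theta}\,h\Big\rangle,\qquad\theta>0 .
$$
This function decreases strictly and continuously from $\langle xh\rangle$ to $0$. We define $\theta(h)$ and $J(h)$ by
$$
\Psi_h(\theta(h))=\mu,\qquad J(h)=\big\langle\pi\,(1-e^{-\theta(h)x})\,h\big\rangle. \tag{9}
$$
The first equation is the growth equation of Jean-Marie and Robert (1994), in our variables. Let
$$
\mathcal H=\{h:\ 0\le h\le1,\ \langle xh\rangle\ge R\}.
$$

We will use the following continuity property. Suppose that rules $h_k$ converge weakly in $L^2(\Lambda)$ to $h\in\mathcal H$. Then $\Psi_{h_k}\to\Psi_h$ pointwise, so $\theta(h_k)\to\theta(h)$. Since $|e^{-\theta x}-e^{-\theta'x}|\le x|\theta-\theta'|$ and $\langle\pi x\rangle<\infty$, also $J(h_k)\to J(h)$. The set $\mathcal H$ is weakly compact, so
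$$
J^*=\min_{h\in\mathcal H}J(h)
$$
is attained.

We say that a policy *reaches the equilibrium* $h$ if $h_t\to h$ in $L^1(\Lambda)$.

**Lemma 5.2.** *If an admissible policy reaches the equilibrium $h$, then $h\in\mathcal H$ and*
$$
\omega(t)/t\to\theta(h),\qquad \delta_2(t)/t\to\mu\,\theta(h),\qquad K_\pi(t)/t\to J(h).
$$
*Conversely, any $h\in\mathcal H$ applied at all times keeps $\rho_1\le\rho_c$. If also $\langle xh\rangle=R$, then $\rho_1\to\rho_c$.*

The proof is in the Appendix. A first consequence is that, in the long run, the ranking of shapes in Theorem 4.2 does not require exponential distances.

**Corollary 5.3.** *Assume B1, B2 and B4, with VOT independent of distance. Consider admissible degressive, per-mile and progressive tolls that reach equilibria with $\langle xh\rangle=R$. Then*
$$
\theta_{\rm degressive}\ \ge\ \theta_{\text{per-mile}}\ \ge\ \theta_{\rm progressive}.
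$$

*Proof.* Let $\bar h(x)$ be the equilibrium GP share at distance $x$. Under the probability measure $x\,d\Lambda/S$, it has mean $R/S$. Under the same measure, $\Psi_h(\theta)/S$ is the mean of the product of $\bar h(x)$ and the decreasing function $(1-e^{-\theta x})/(\theta x)$.

For a per-mile toll, $\bar h=R/S$. By Chebyshev's covariance inequality, $\Psi_h$ is at least its per-mile value when $\bar h$ is nonincreasing, and at most that value when $\bar h$ is nondecreasing. The roots of $\Psi_h=\mu$ are ordered accordingly. ∎

### 5.2 Optimal pricing scheme

The GP queue remembers a fixed fraction of its past, so variations in the policy need not average out. An operator might therefore hope to gain by alternating between sorting rules. The next lemma excludes this.

**Lemma 5.4.** *For every admissible policy there is $h\in\mathcal H$ with $J(h)\le\Gamma$. If no $h_t$ depends on $x$, then $h$ can be chosen not to depend on $x$.*

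The proof is in the Appendix. It averages the policy with weights that decay exponentially in the distance covered by GP traffic.

**Theorem 5.5.** *Assume B1, B2 and B4.*

*(a) Every admissible policy has $\Gamma\ge J^*$.*

*(b) Every minimizer $h^*$ of $J$ on $\mathcal H$ satisfies $\langle xh^*\rangle=R$ and equals $\mathbf 1\{\pi<r^*(x)\}$ almost everywhere, where*
$$
r^*(x)=\beta\,\frac{\theta x}{1-e^{-\theta x}}-\kappa,\qquad
\theta=\theta(h^*),\qquad
\kappa=\frac{\langle\pi xe^{-\theta x}h^*\rangle}{\mu-\langle xe^{-\theta x}h^*\rangle}, \tag{10}
$$
*and $0<\kappa<\beta$. In particular, $r^*$ is positive and strictly increasing.*

*(c) In the UE model, the toll $u^*(t,x)=\omega(t)r^*(x)$ keeps $\rho_1\le\rho_c$, and gives $\rho_1\to\rho_c$ and $K_\pi(t)/t\to J^*$.*

*Proof.* Part (a) follows from Lemma 5.4. Part (c) follows from (b) and Lemma 5.2, because the toll induces $h^*$ at all times. It remains to prove (b).

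Since $xe^{-\theta x}<(1-e^{-\theta x})/\theta$, Eq. 9 shows that the denominator of $\kappa$ is positive. Hence $\kappa>0$.

Take $h\in\mathcal H$ and put $g=h-h^*$. The rule $h^*+\epsilon g$ belongs to $\mathcal H$ for $0\le\epsilon\le1$. We apply the implicit function theorem to $\langle(1-e^{-\theta x})(h^*+\epsilon g)\rangle=\mu\theta$. At $\epsilon=0$, it gives
$$
\frac{d\theta}{d\epsilon}=\frac{\langle(1-e^{-\theta x})g\rangle}{\mu-\langle xe^{-\theta x}h^*\rangle},
\qquad
\frac{dJ}{d\epsilon}=\big\langle(\pi+\kappa)(1-e^{-\theta x})\,g\big\rangle .
$$
Define
$$
\psi(x,\pi)=(\pi+\kappa)\,\frac{1-e^{-\theta x}}{\theta x}>0 .
$$
Minimality of $h^*$ implies $\langle\psi x(h^*-h)\rangle\le0$ for all $h\in\mathcal H$.

By B4, the level sets of $\psi$ are $\Lambda$-null and $0<R<S$. Thus there is $\beta>0$ such that $h=\mathbf 1\{\psi<\beta\}$ satisfies $\langle xh\rangle=R$. For this $h$,
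$$
\big\langle(\psi-\beta)\,x\,(h^*-h)\big\rangle=\langle\psi x(h^*-h)\rangle-\beta\big(\langle xh^*\rangle-R\big)\le0 .
$$
The integrand on the left is nonnegative, so $h^*=h$ almost everywhere, as in the Neyman–Pearson lemma. The condition $\psi<\beta$ is the same as $\pi<r^*(x)$.

Finally, we use the definition of $\kappa$, then $\psi<\beta$ where $h^*=1$, and then $z^2e^{-z}<(1-e^{-z})^2$ for $z>0$:
$$
\kappa\mu=\big\langle(\pi+\kappa)xe^{-\theta x}h^*\big\rangle
\le\beta\Big\langle\frac{\theta x^2e^{-\theta x}}{1-e^{-\theta x}}\,h^*\Big\rangle
<\beta\Big\langle\frac{1-e^{-\theta x}}{\theta}\,h^*\Big\rangle=\beta\mu .
$$
Thus $\kappa<\beta$. Since $z/(1-e^{-z})$ increases strictly from $1$, the rate $r^*$ increases strictly from $\beta-\kappa>0$. ∎

Eq. 10 has a physical interpretation. At a late time, a fraction $1-e^{-\theta x}$ of all trips of distance $x$ ever sent to the GP lanes are still there. Each costs its own VOT $\pi$, plus an external cost $\kappa$ from slowing the others. Moving such a trip to the HOT lanes uses $x$ vehicle-miles of capacity. The benefit is concave in $x$ and the capacity used is linear in $x$, so longer trips must pass a higher VOT threshold.

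The optimal toll therefore ranks drivers by VOT only among trips of equal distance. The consistency principle of Martínez and Jin requires this ranking across all trips, and it motivates their per-mile toll. The next corollary shows that the requirement is costly.

**Corollary 5.6.** *Assume B1, B2 and B4, with VOT independent of distance and $F$ strictly increasing on $[0,\infty)$.*

*(a) If SOV distances are not all equal, every admissible per-mile toll has $\Gamma>J^*$, however its level varies in time.*

*(b) Fix $F$, $S$, $R$, $\mu$ and any $M>0$. There is a two-point distribution of SOV distances for which every admissible per-mile toll has $\Gamma>MJ^*$.*

*Proof.* By Lemma 5.4, $\Gamma\ge J(h)$ for some $h\in\mathcal H$ that depends on $\pi$ only.

(a) Such an $h$ cannot equal $\mathbf 1\{\pi<r^*(x)\}$ almost everywhere with $r^*$ positive and strictly increasing. By Theorem 5.5(b), it is not a minimizer.

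(b) Let $\gamma=R/S$, and choose $A$ with
$$
R-\mu<A<\min\{R,\ (R-\mu)/\gamma\}.
$$
Let trips of distance $X>1$ bring $A$ vehicle-miles per hour, and let trips of distance $1$ bring $S-A$.

For the per-mile toll, $\int h\,dF\ge\gamma$. Counting only the short trips gives
$$
\Psi_h(\theta)\ge(R-\gamma A)\,\frac{1-e^{-\theta}}{\theta}.
$$
Since $R-\gamma A>\mu$, the root $\theta(h)$ has a positive lower bound independent of $X$ and $h$. The same is true of $J(h)$, because
$$
J(h)=\mu\,\theta(h)\,\frac{\int\pi h\,dF}{\int h\,dF}\ \ge\ \mu\,\theta(h)\int_0^{F^{-1}(\gamma)}\pi\,dF .
$$

Now let $h'$ send to the GP lanes all long trips and a share $(R-A)/(S-A)$ of the short trips, regardless of VOT. Then $h'\in\mathcal H$, and Eq. 9 gives
$$
\mu\le R-A+\frac{A}{\theta(h')X}.
$$
Since $R-A<\mu$, we have $\theta(h')=O(1/X)$. Hence $J^*\le J(h')=\mu\,\theta(h')\int\pi\,dF\to0$ as $X\to\infty$. ∎

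## 6 Numerical example

We take one lane of each type, $c=0.8C_0$, and independent exponential distributions of distance and VOT, as Martínez and Jin do. We choose the demands $\tilde e_1D=0.52L_1C_0$ and $\tilde e_2D=1.6L_1C_0$. In units where $D$, $\tilde e_2$ and the mean VOT equal one, $S=1$, $R=0.7$ and $\mu=0.5$.

For a toll $u=\omega(t)r(x)$ in the UE model, full utilization means $\int_0^\infty xe^{-x-r(x)}dx=0.3$. Eq. 9 becomes
$$
\frac\theta2=\int_0^\infty(1-e^{-\theta x})(1-e^{-r(x)})e^{-x}dx,\qquad
J=\frac\theta2-\int_0^\infty(1-e^{-\theta x})\,r(x)\,e^{-x-r(x)}dx .
$$
These integrals are elementary for affine $r$, and reduce to modified Bessel functions for a flat fee. The per-mile toll has $\theta=0.4$ and $J\approx0.097$. Table 2 gives rounded values for four shapes.

**Table 2.** Four tolls that all fill the HOT lanes to capacity. Growth rates are relative to the per-mile toll.

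| Toll | $r(x)$ | SOVs that pay | Queue growth $\mu\theta$ | Cost growth $J$ |
|---|---|---|---|---|
| Flat fee | $2.07/x$ | 13% | 1.25 | 1.69 |
| Per-mile | $1.20$ | 30% | 1 | 1 |
| Linear plus quadratic | $0.53+0.40x$ | 42% | 0.88 | 0.91 |
| Quadratic | $0.83x$ | 55% | 0.81 | 0.96 |

The long-run density, speed and flow of the HOT lanes are the same in all four rows. Nevertheless, the cost grows about 70% faster under the flat fee than under the per-mile toll. The third row shows that $J^*$ is at least 9% below the per-mile value. The fourth row shows the trade-off: a steeper toll shortens the queue further, but leaves more high-VOT drivers in it.

With this ATFD, keeping a lane uncongested also avoids a 20% loss of flow in that lane. The unmanaged queue grows about 1.6 times as fast as the per-mile queue, so all four tolls improve on it. The triangular diagram in Theorem 4.2 has no such gain, because any flow preserved in the HOT lanes is lost in the GP lanes.

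## 7 Conclusions

We studied how the shape of a HOT toll affects a corridor modeled by two bathtubs. Keeping the HOT lanes full and uncongested does not determine the performance of the corridor, because it does not determine which trips remain in the GP lanes.

With exponential distances and a triangular diagram, the per-mile toll is the dividing case for vehicle delay. Under ideal operation it reproduces the unmanaged delay, progressive tolls do no worse, and degressive tolls do no better during the first congested period. Under constant overload with the ATFD, the progressive toll in Eq. 10 minimizes the growth of the time cost per hour over all admissible policies. Per-mile tolls can be arbitrarily far from this optimum.

Several questions remain open. The criterion $\Gamma$ concerns sustained overload, and we have not determined the optimal toll for a finite peak. The constants in Eq. 10 depend on the demand distribution. Lemma 5.2 applies to any admissible feedback law that reaches an equilibrium, but we have not proved that the I-controllers of Martínez and Jin do so with a nonlinear toll. Finally, B1 and B2 exclude weaving and trip splitting. Serving more short trips increases weaving, and a progressive toll rewards leaving and re-entering the HOT lanes, so both effects should be modeled before implementation.

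## Appendix: Proofs of Lemmas

### Proof of Lemma 4.3

At level $a$, trips of distance $x$ enter the HOT lanes with rate density $\eta(a,x)f(x)$, where
$$
\eta(a,x)=\tilde e_1+\tilde e_2\big(1-F(ar(x))\big).
$$
The inflow $E(a)=\int\eta(a,x)f(x)\,dx$ is a continuous decreasing bijection from $[0,\infty]$ to $[\tilde e_1,e]$. At speed $u_f$, the outflow is
$$
G[a](t)=\frac{L_1C_0}{D}\,e^{-u_ft/D}+\int_0^{u_ft}\eta\big(a(t-x/u_f),x\big)f(x)\,dx .
$$
This is a weighted average of numbers in $[\tilde e_1,e]$, with positive weight on $L_1C_0/D\in(\tilde e_1,e)$. It therefore lies in $(\tilde e_1,e)$.

The map $a\mapsto E^{-1}(G[a])$ preserves the pointwise order. Its iterates from $a=0$ increase to a measurable limit, which is a fixed point by dominated convergence. The fixed point is finite and positive, since $G[a]\in(\tilde e_1,e)$. It makes inflow equal outflow, so $\rho_1=\rho_c$ and $v_1=u_f$.

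No trip moves faster than $u_f$. Hence, for $t>0$,
$$
N(t)\ge N_ce^{-u_ft/D}+\frac{eD}{u_f}\big(1-e^{-u_ft/D}\big)>N_c .
$$
Thus $\rho_2>\rho_c$ and $\omega>0$, and the toll does induce the lane choices used above. ∎

### Proof of Lemma 5.2

The rules are bounded, so $\langle\phi|h_t-h|\rangle\to0$ for $\phi\in\{1,x,\pi\}$. Eq. 7 then gives $h\in\mathcal H$.

Let $\underline\theta$ and $\overline\theta$ be the lower and upper limits of $\delta_2(t)/(\mu t)$. By Eq. 8, this ratio eventually equals $1/(tv_2(t))$, and both limits are positive and finite.

If $0<\theta<\underline\theta$, there is $s_0$ such that $y_2(s,t)\le\theta^{-1}\ln(t/s)$ for $t\ge s\ge s_0$. A GP trip of distance $x$ that entered at $s\ge s_0$ is therefore active at $t$ whenever $s>te^{-\theta x}$. Likewise, if $\theta>\overline\theta$, a GP trip that entered late enough is active only if $s>te^{-\theta x}$.

Ignoring a bounded range of entry times and replacing $h_s$ by $h$ changes Eq. 6 by $o(t)$. Letting $\theta$ tend to $\underline\theta$ and to $\overline\theta$, we obtain
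$$
\langle\phi(1-e^{-\underline\theta x})h\rangle\le\liminf_{t\to\infty}\frac{K_\phi(t)}t\le\limsup_{t\to\infty}\frac{K_\phi(t)}t\le\langle\phi(1-e^{-\overline\theta x})h\rangle .
$$
For $\phi=1$, this gives $\Psi_h(\underline\theta)\le\mu\le\Psi_h(\overline\theta)$. Hence $\overline\theta\le\theta(h)\le\underline\theta$, and the three numbers are equal. The limits of $\delta_2/t$ and $\omega/t$ follow, and $\phi=\pi$ gives the limit of $K_\pi/t$.

For the converse, suppose that HOT trips move at $u_f$. A unit inflow of distance $x$ then contributes $\min\{t,x/u_f\}$ to $\delta_1(t)$. Thus $\delta_1$ increases to
$$
\frac{L_1C_0+R-\langle xh\rangle}{u_f}\le L_1\rho_c ,
$$
with equality if $\langle xh\rangle=R$. This is consistent with the speed $u_f$, so it is the solution. ∎

### Proof of Lemma 5.4

Let $z(t)=y_2(0,t)$. By Eq. 8, $b_1\ln t-O(1)\le z(t)\le b_2\ln t+O(1)$ for large $t$. Define
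$$
I(s,\theta)=\int_s^\infty e^{-\theta(z(t)-z(s))}\,dt,\qquad \theta_c=\inf\{\theta>0:\ I(t_1,\theta)<\infty\}.
$$
Then $0<\theta_c<\infty$, and $I(s,\theta)$ is finite for all $s$ when $\theta>\theta_c$.

*Step 1: choice of weights.* We claim that for every $M\ge t_1$ there are $s\ge M$ and $\theta>\theta_c$ with
$$
I(s,\theta)>Ms. \tag{11}
$$
Suppose not, and let $Y(s)=\int_s^\infty e^{-\theta_cz(t)}dt$. Letting $\theta\downarrow\theta_c$, monotone convergence gives
$$
Y(s)\le Ms\,e^{-\theta_cz(s)}=-Ms\,Y'(s)\qquad(s\ge M).
$$
Hence $Y(s)=O(s^{-1/M})$. For $0<\epsilon<\min\{\theta_c,\,1/(Mb_2)\}$,
$$
\int_{2^k}^{2^{k+1}}e^{-(\theta_c-\epsilon)z(t)}dt\le e^{\epsilon z(2^{k+1})}\,Y(2^k)=O\big(2^{k(\epsilon b_2-1/M)}\big).
$$
These terms are summable in $k$, which contradicts the definition of $\theta_c$.

*Step 2: the averaged rule.* Note that $\Gamma\le\langle\pi\rangle<\infty$. Take a large $M$, and let $\Gamma_M=\sup_{t\ge M}K_\pi(t)/t$. With $s$ and $\theta$ from Eq. 11, put
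$$
m(t)=e^{-\theta(z(t)-z(s))},\qquad I=\int_s^\infty m(t)\,dt,\qquad \bar h_M=\frac1I\int_s^\infty m(t)\,h_t\,dt .
$$
The function $-\dot m=\theta v_2m$ is a probability density on $[s,\infty)$. By Fubini's theorem and Eq. 7,
$$
I\big(\langle x\bar h_M\rangle-R\big)=\int_s^\infty(-\dot m(t))\int_s^t\big(\langle xh_\sigma\rangle-R\big)\,d\sigma\,dt\ \ge\ -B .
$$
Since $I>M^2$,
$$
\langle x\bar h_M\rangle\ge R-B/M^2. \tag{12}
$$
In particular, $\langle x\bar h_M\rangle>\mu$ for large $M$, so $\theta(\bar h_M)$ and $J(\bar h_M)$ are defined.

*Step 3: its cost.* Consider a GP trip of distance $x$ that enters at $\sigma\ge s$. While it is active, $m$ falls from $m(\sigma)$ to $m(\sigma)e^{-\theta x}$. We integrate Eq. 6 against $-\dot m$ and discard the trips that entered before $s$. Tonelli's theorem gives
$$
\int_s^\infty K_\phi(t)\,(-\dot m(t))\,dt\ \ge\ I\,\big\langle\phi\,(1-e^{-\theta x})\,\bar h_M\big\rangle. \tag{13}
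$$
For $\phi=1$, the left side equals $\mu\theta I$, because $\delta_2v_2=\mu$. Hence $\Psi_{\bar h_M}(\theta)\le\mu$, that is, $\theta(\bar h_M)\le\theta$.

For $\phi=\pi$, the left side is at most
$$
\Gamma_M\int_s^\infty t\,(-\dot m(t))\,dt=\Gamma_M\,(s+I).
$$
Combining these facts with Eq. 11,
$$
J(\bar h_M)\le\big\langle\pi(1-e^{-\theta x})\bar h_M\big\rangle\le\Gamma_M\,(1+1/M). \tag{14}
$$

*Step 4: the limit.* Along a sequence $M\to\infty$, the rules $\bar h_M$ converge weakly in $L^2(\Lambda)$ to a rule $h$. By Eq. 12, $h\in\mathcal H$. By Eq. 14 and the continuity property in Section 5.1, $J(h)\le\Gamma$.

Finally, the functions of $\pi$ alone form a closed subspace of $L^2(\Lambda)$. If it contains every $h_t$, then it contains every $\bar h_M$ and their weak limit. ∎
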